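# Calibrated Imputation in Matrix Completion: Equivalence with Gaussian Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a low-rank $d_1\times d_2$ matrix observed at $n$ random positions with $N(0,\sigma^2)$ errors. We compare this experiment with the observation of *every* entry with independent $N(0,\sigma^2d_1d_2/n)$ errors. We prove that each can be simulated from the other in total variation, at the price of a factor $1+\epsilon$ in the variance. Thus every estimator, test and confidence set transfers between matrix completion and matrix denoising. The required sample size is linear in the rank, and neither the condition number nor the aspect ratio is restricted. The conditions on sample size and signal strength cannot in general be weakened by more than logarithmic factors, and the statement is false for $\epsilon=0$. The main tool is an autoregressive calibration that turns noisy copies of two vectors into a copy of their product with white Gaussian noise. As an application, we obtain the exact constant in the Frobenius error and efficient confidence intervals for linear functionals.

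## 1 Introduction

Let $\Theta\in\mathbb R^{d_1\times d_2}$ be an unknown matrix of rank $r$. In matrix completion the data are
$$
(\omega_i,y_i),\qquad y_i=\Theta_{\omega_i}+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where the positions $\omega_i$ are iid uniform and the errors $\varepsilon_i$ are iid $N(0,\sigma^2)$, independent of the positions. Put $d=d_1+d_2$ and $\pi_0=n/(d_1d_2)$, and assume $\pi_0\le1$ and $\sigma>0$. A much simpler experiment with the same Fisher information is to observe the complete matrix
$$
Y=\Theta+\tau Z,\qquad \tau^2=\sigma^2/\pi_0, \tag{2}
$$
where $Z$ has iid $N(0,1)$ entries. Much of the theory of (1) consists of recovering, one at a time, facts that are elementary in (2).

Without noise, the question is exact recovery. Nuclear norm minimization was analyzed in [8, 9, 14, 10]. It is now known to succeed with $n\asymp\mu_0rd\log d$, where $\mu_0$ is the coherence of $\Theta$ [16, 27], and this order is necessary [9].

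With noise, the benchmark from (2) is a squared error of order $\sigma^2rd/n$ per entry. The bounds of [18, 21] reach it up to a logarithm when $\sigma$ is at least of the order of the entries of $\Theta$. Bounds proportional to $\sigma^2$ were proved in [17], by Sun and Zhang [23] for their calibrated spectrum elastic net, and in [11] for the spectrum Lasso. Normal limits for entries and linear functionals followed in [12, 26]. These noise-proportional results require a sample size at least quadratic in $r$ and depend on the conditioning of $\Theta$.

Our starting point is [23]. Its algorithm treats (1) as an incomplete version of a white noise model and imputes the missing data. We ask whether imputation can be done so well that the result *has the distribution* (2). This would settle all questions of the above kind at once. In the language of Le Cam [19], we ask whether the deficiencies between the two experiments are small.

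We prove that they are, once the variance is allowed to grow by a factor $1+\epsilon$. For fixed $\epsilon$, it suffices that $n\gtrsim\mu_0rd\log^2d$ and that the smallest nonzero singular value satisfies $s_r\gtrsim\tau\sqrt d\log^2d$. Here $\tau\sqrt d$ is the order of the spectrum norm of the noise in (2). We also prove that the conclusion fails when $s_r$ is a small constant multiple of $\tau\sqrt d$.

The difficulty is curvature. A standard proof of equivalence localizes with a pilot estimator, as in [22], and then argues in a local model. In our problem, linearization at the pilot leaves a quadratic remainder whose Frobenius norm can be of order $\sqrt r\,d\tau^2/s_r$. This is small compared with $\tau$ only when $s_r$ exceeds $\tau\sqrt d$ by a factor $\sqrt{rd}$. We therefore simulate the remainder. More precisely, we run a noiseless completion algorithm in which each intermediate quantity is available only as its true value plus white Gaussian noise.

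Section 2 describes the algorithm. Section 3 states the equivalence and its consequences. Section 4 shows that the conditions are needed. Section 5 contains the proofs.

We write $\|M\|_{(N)}$, $\|M\|_{(S)}$ and $\|M\|_{(F)}$ for the nuclear, spectrum and Frobenius norms, $\|M\|_\infty$ for the largest absolute entry, and $\|M\|_{2,\infty}$ for the largest row norm. A plain $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear mapping, and $\mathcal A^*$ is the adjoint of $\mathcal A$. The unit matrix at position $\omega$ is $E_\omega$. The SVD of $\Theta$ is $UDV^\top$, with singular values $s_1\ge\dots\ge s_r>0$, and
$$
\mu_0=\max\{d_1\|U\|_{2,\infty}^2,\ d_2\|V\|_{2,\infty}^2\}/r .
$$
The tangent space of $(U,V)$ is $T=\{AV^\top+UB^\top\}$, with orthogonal projection $\mathcal P_T$. Total variation distance is denoted by TV, and $C$ is a numerical constant that may change from line to line.

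## 2 An algorithm for calibrated imputation

Call a random vector with law $N(b,\eta^2I)$ a *copy of $b$ at level $\eta$*. We begin with two standard operations that do not require knowledge of $b$. The first is called Gaussian cloning in [4].

**Lemma 1.** *(i) (Splitting.) If $\sum_k\eta_k^{-2}=\eta^{-2}$, a copy $\hat b$ at level $\eta$ can be turned into independent copies at levels $\eta_k$.*

*(ii) (Padding.) A vector with law $N(b,\Sigma)$, where $\Sigma\preceq\theta^2I$ is known, can be turned into a copy of $b$ at level $\theta$.*

For (i), draw independent $h_k\sim N(0,\eta_k^2I)$ and take $\hat b+h_k-\eta^2\sum_jh_j/\eta_j^2$. These vectors are jointly Gaussian and uncorrelated, with the stated variances. For (ii), add an independent $N(0,\theta^2I-\Sigma)$ vector.

Lemma 1 handles linear functions of unknown vectors. Now let $\mathcal B:\mathbb E_1\times\mathbb E_2\to\mathbb E_3$ be a known bilinear map between Euclidean spaces. Given copies of $a$ and $b$, we want a copy of $\mathcal B(a,b)$. Padding is not enough, because the covariance of a plug-in estimate depends on the unknown vectors.

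Write $\mathcal B_b=\mathcal B(\cdot,b)$. For $v=(u,z)\in\mathbb E_1\oplus\mathbb E_3$, define
$$
\mathcal S_bv=\mathcal R_vb=(\mathcal B_b^*z,\ \mathcal B_bu).
$$
Thus $\mathcal S_b$ is a symmetric operator acting on $v$, and $\mathcal R_v$ is the same expression regarded as a linear function of $b$.

**Algorithm 1.** The inputs are independent copies $\hat a,\hat b$ at level $\eta$, a number $\rho>0$ and an integer $K\ge5$. Split $\hat b$ into $b_0$ at level $\sqrt2\eta$ and $b_1,\dots,b_K$ at level $\sqrt{2K}\eta$.

- *Product step.* Conditionally on $\hat a$, pad $\mathcal B(\hat a,b_0)$ to level $3\eta\rho$. Call the result $p$.
- *Autoregression step.* Set $v_0=0$. For $k=1,\dots,K$, conditionally on $v_{k-1}$, pad $\mathcal R_{v_{k-1}}b_k/(2\rho)$ to level 1. Call the result $v_k$.
- *Calibration step.* Let $h$ be the $\mathbb E_3$-component of $v_K-2v_{K-2}+v_{K-4}$. Return $p+\sqrt2\eta\rho\,h+2\eta\rho\,g$, where $g$ is a new standard Gaussian vector.

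Here and below, an algorithm returns an arbitrary fixed value if one of its steps is impossible.

**Theorem 1.** *Suppose $\|\mathcal B(a,\cdot)\|\le\rho$ and $\|\mathcal B(\cdot,b)\|\le\rho$. Let*
$$
\zeta=P\big\{\|\mathcal R_\xi\|>\rho/(\eta\sqrt K)\big\},
$$
*where $\xi$ is standard Gaussian in $\mathbb E_1\oplus\mathbb E_3$. Then the output of Algorithm 1 is within total variation*
$$
(K+1)\zeta+4^{4-K}\sqrt{\dim\mathbb E_3}
$$
*of a copy of $\mathcal B(a,b)$ at level $5\eta\rho$.*

We next put (1) and (2) in a common form. A *batch of intensity $q'$* is a pair $(\mathcal X,y)$ with
$$
y=\mathcal X\Theta+(\sigma/\sqrt{q'})\,z,
$$
where $z$ is standard Gaussian and independent of the design $\mathcal X$. The design is either the identity, or the map $M\mapsto (M_{\omega_i}/\sqrt{q'})_i$ for $q'd_1d_2$ iid uniform positions. Each of (1) and (2) is a batch of intensity $\pi_0$. Each can be divided into independent batches whose intensities sum to $\pi_0$, by partitioning the sample or by Lemma 1.

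Fix $0<\epsilon\le1$. With the numerical constant $C_1$ of Lemma 2 below, set
$$
\begin{gathered}
K=\lceil20\log_2d\rceil,\qquad q=\frac{\lfloor\epsilon n/(40K)\rfloor}{d_1d_2},\qquad \sigma_0=\frac{\sigma}{\sqrt q},\\
\alpha=\frac{\epsilon q}{(120C_1)^2\log d},\qquad \delta=37C_1\sigma_0\sqrt{d\log d}.
\end{gathered} \tag{3}
$$
Divide the data into $4K$ *small batches* of intensity $q$ and one *main batch* of intensity $q_*\ge(1-\epsilon/10)\pi_0$.

The first $3K$ small batches produce a pilot estimate with SVD $M_0=\hat U\hat D\hat V^\top$. Its construction is given in Section 5.3. Let $\mathbb W$ be the Euclidean space of pairs $w=(A,B)$ of matrices with the shapes of $\hat U,\hat V$ and with $\hat U^\top A=0$. Define
$$
\begin{gathered}
\Phi(w)=(\hat U+A\hat D^{-1})(\hat V\hat D+B)^\top=M_0+\mathcal Lw+Q(w),\\
\mathcal Lw=A\hat V^\top+\hat UB^\top,\qquad Q(w)=A\hat D^{-1}B^\top .
\end{gathered} \tag{4}
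$$
The map $\mathcal L$ is an isometry onto the tangent space of $(\hat U,\hat V)$. We will show that $\Theta=\Phi(w^*)$ exactly, for a small $w^*$.

Put $\eta=\sqrt8\sigma_0$, $\theta^2=\epsilon\tau^2/10$ and $\rho=\theta/(5\eta)$. Let $\mathrm{Prod}(\mathcal X,w')$ be the output of Algorithm 1 for the map $\mathcal B(A,B)=\mathcal X(A\hat D^{-1}B^\top)$, with the two components of $w'$ as inputs. Its purpose is to turn a copy of $w$ at level $\eta$ into a copy of $\mathcal XQ(w)$ at level $\theta$. For the design currently in use, write $\mathcal H=\mathcal L^*\mathcal X^*\mathcal X\mathcal L$.

**Algorithm 2.** Compute the pilot and draw $\tilde w_0\sim N(0,4\sigma_0^2I)$ in $\mathbb W$.

- *Iteration.* For $k=1,\dots,K$, take a new small batch and split $\tilde w_{k-1}$ into $w',w''$ at level $\eta$. Form
$$
w'+\mathcal L^*\mathcal X^*\{y-\mathcal X(M_0+\mathcal Lw')-\mathrm{Prod}(\mathcal X,w'')\}.
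$$
Pad it from covariance $\eta^2(I-\mathcal H)^2+(\sigma_0^2+\theta^2)\mathcal H$ to level $2\sigma_0$. Call the result $\tilde w_k$.

- *Estimation.* Split $\tilde w_K$ into $w',w''$ at level $\eta$. With the main batch, form
$$
\mathcal H^{-1}\mathcal L^*\mathcal X^*\{y-\mathcal XM_0-\mathrm{Prod}(\mathcal X,w')\}.
$$
Pad it from covariance $(\sigma^2/q_*+\theta^2)\mathcal H^{-1}$ to level $\tau_1=\tau\sqrt{1+0.4\epsilon}$. Call the result $\hat w$.

- *Imputation.* Draw a new design $\mathcal X$ of intensity $\pi_0$, of the type to be simulated. Form
$$
\mathcal X(M_0+\mathcal L\hat w)+\mathrm{Prod}(\mathcal X,w'').
$$
Pad it from covariance $\tau_1^2\mathcal X\mathcal L\mathcal L^*\mathcal X^*+\theta^2I$ to level $\tau\sqrt{1+\epsilon}$. Return the result together with $\mathcal X$.

The algorithm uses $\sigma$ and $\epsilon$, but not $r$, $\mu_0$ or the singular values. The pilot requires $O(\log d)$ semidefinite programs of polynomial size. All other steps are linear algebra and Gaussian sampling.

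## 3 Analysis of imputation accuracy

Let $\mathbb P_{\Theta,\sigma^2}$ and $\mathbb G_{\Theta,\sigma^2}$ be the laws of (1) and (2). For a randomized map $\Psi$, let $\Psi\mathbb P$ be the law of its output when the input has law $\mathbb P$.

**Theorem 2.** *There is a numerical constant $C_0$ with the following property. Let $0<\epsilon\le1$, and let $\mathcal M$ be the set of all nonzero matrices $\Theta$ satisfying*
$$
n\ge C_0\,\epsilon^{-2}\mu_0\,r\,d\log^2d,\qquad s_r\ge C_0\,\epsilon^{-3/2}\,\tau\sqrt d\,\log^2d. \tag{5}
$$
*Let $\Psi_1$ and $\Psi_2$ be Algorithm 2, run from (1) to (2) and from (2) to (1), respectively. Then*
$$
\sup_{\Theta\in\mathcal M}\mathrm{TV}\big(\Psi_1\mathbb P_{\Theta,\sigma^2},\ \mathbb G_{\Theta,(1+\epsilon)\sigma^2}\big)\le d^{-5},
$$
$$
\sup_{\Theta\in\mathcal M}\mathrm{TV}\big(\Psi_2\mathbb G_{\Theta,\sigma^2},\ \mathbb P_{\Theta,(1+\epsilon)\sigma^2}\big)\le d^{-5}.
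$$

The first bound concerns the joint law of all $d_1d_2$ imputed entries. Even a person who knows $\Theta$ cannot distinguish their errors from iid Gaussian noise, although only a vanishing fraction of the entries may have been observed.

Any procedure for one experiment can be composed with $\Psi_1$ or $\Psi_2$. For a loss with values in $[0,1]$, this reproduces its risk within $d^{-5}$ at every $\Theta\in\mathcal M$. In particular, let $R_{\mathbb P}$ and $R_{\mathbb G}$ be the minimax risks over any fixed subset of $\mathcal M$, or the Bayes risks for any prior on $\mathcal M$. Then
$$
R_{\mathbb G}\big(\sigma^2/(1+\epsilon)\big)-d^{-5}\ \le\ R_{\mathbb P}(\sigma^2)\ \le\ R_{\mathbb G}\big((1+\epsilon)\sigma^2\big)+d^{-5}. \tag{6}
$$
The left inequality uses the fact that (5) persists when $\sigma$ decreases. The subset may encode any further structure, such as clustered, smooth or nonnegative factors.

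The algorithm also gives the estimator $\hat\Theta=\Phi(\hat w)$. Let $\dot\Phi_w$ denote the derivative of $\Phi$ at $w$.

**Theorem 3.** *Along any sequence of problems satisfying (5) with $\epsilon\to0$,*
$$
\frac{\|\hat\Theta-\Theta\|_{(F)}^2}{d_1d_2}=(1+o_P(1))\,\frac{\sigma^2r(d-r)}{n}.
$$
*Moreover, for deterministic matrices $\Gamma$ with $\tau\sqrt r\,\|\Gamma\|_{(F)}/(s_r\|\mathcal P_T\Gamma\|_{(F)})\to0$,*
$$
\frac{\langle\Gamma,\hat\Theta-\Theta\rangle}{\tau\|\dot\Phi_{\hat w}^*\Gamma\|}\ \Rightarrow\ N(0,1),
\qquad
\frac{\|\dot\Phi_{\hat w}^*\Gamma\|}{\|\mathcal P_T\Gamma\|_{(F)}}\to1\ \text{ in probability}.
$$

The variance $\tau^2\|\mathcal P_T\Gamma\|_{(F)}^2$ is the Cramér–Rao bound. By (5), the condition on $\Gamma$ holds whenever $\|\mathcal P_T\Gamma\|_{(F)}^2\gtrsim(r/d)\|\Gamma\|_{(F)}^2$. This covers every entry whose row or column has leverage of at least average order.

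The design enters the proofs through the following lemma. Define
$$
|F|_\alpha=\max\{\|F\|_{(S)},\ \|F\|_{2,\infty}/\sqrt\alpha\},\qquad
|||M|||=\max\{|M|_\alpha,\ |M^\top|_\alpha,\ \|M\|_\infty/\alpha\}.
$$
We will repeatedly use
$$
|FM|_\alpha\le|F|_\alpha\|M\|_{(S)},\qquad |||F_1F_2^\top|||\le|F_1|_\alpha|F_2|_\alpha .
$$

**Lemma 2.** *There is a numerical constant $C_1\ge1$ with the following property. Suppose $\alpha\ge1/d$, and let $\mathcal X$ be a design of intensity $q'\ge\alpha\log d$. Put $\gamma=C_1\sqrt{\alpha(\log d)/q'}$. Fix $\Delta\in\mathbb R^{d_1\times d_2}$ and a matrix $F$ with $d_2$ rows and at most $d$ columns. Each statement below, and each transposed version, holds with probability at least $1-d^{-10}$.*

*(a) The matrix $N=\mathcal X^*\mathcal X\Delta-\Delta$ satisfies $\|N\|_{(S)}\le\gamma|||\Delta|||$ and $|NF|_\alpha\le\gamma|||\Delta|||\,|F|_\alpha$.*

*(b) For an independent standard Gaussian $z$, the matrix $N=\mathcal X^*z$ satisfies $\|N\|_{(S)}\le C_1\sqrt{d\log d}$ and $|NF|_\alpha\le C_1\sqrt{d\log d}\,|F|_\alpha$.*

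*(c) $\|\mathcal X(AF^\top)\|\le2\|A\|_{(F)}|F|_\alpha$ for all $A$.*

*(d) $\|\mathcal P_{T'}(\mathcal X^*\mathcal X-I)\mathcal P_{T'}\|\le\gamma$, where $T'$ is the tangent space of fixed orthonormal frames $U',V'$ with $|U'|_\alpha,|V'|_\alpha\le2$.*

Compared with [23], Theorem 3 replaces the bound $32\sigma^2rd(\log d)/n$ by the exact first-order error. It removes the extra factor $r$ in the sample size, which Sun and Zhang suspected to be technical, at the cost of one logarithm. It needs no bound on joint coherence, spikiness or conditioning, and it keeps their freedom in the aspect ratio. On the other hand, their bound also applies to weak signals, which (5) excludes and for which Theorem 2 is false.

Compared with [11, 12, 26], which are closest in their statistical conclusions, the sample size in (5) is linear in $\mu_0r$. The signal condition involves neither $\mu_0$ nor $r$, and $s_1/s_r$ is unrestricted. Those papers treat particular losses and functionals, whereas (6) covers all bounded losses. A different link between matrix recovery and denoising, concerning the noiseless phase transition for Gaussian measurements, was put forward in [13].

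Equivalence with white noise is classical for nonparametric regression and density estimation [6, 22, 5]. There, smoothness makes the approximation errors negligible. The equivalence in [25] compares quantum state tomography with a Gaussian trace regression that uses the same observables, so the design is retained. Algorithm 1 is related in aim to the reductions between statistical models in [3, 20]. In particular, [3] produces negatively spiked Gaussian samples by inverting Wishart matrices, whereas our calibration step produces them by an autoregression.

## 4 Necessity of the conditions

The factor $\mu_0rd$ in (5) is already needed for identifiability [9]. The next theorem addresses the signal condition and the factor $\epsilon^{-2}$ in the sample size.

**Theorem 4.** *Let $d_1=d_2=m\to\infty$, $\pi_0\to0$ and $n\ge m\log^2m$. Let $\Psi$ be any sequence of randomized maps.*

*(i) There is a numerical constant $\beta>0$ such that, for $0\le\epsilon\le1$,*
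$$
\sup_\Theta\mathrm{TV}\big(\Psi\mathbb P_{\Theta,\sigma^2},\ \mathbb G_{\Theta,(1+\epsilon)\sigma^2}\big)\to1,
$$
*where $\Theta$ ranges over rank-one matrices with $\mu_0=1$ and $s_1=\beta\tau\sqrt m$.*

*(ii) If $0\le\epsilon\le\frac12\sqrt{m/n}$, then*
$$
\sup_\Theta\mathrm{TV}\big(\Psi\mathbb G_{\Theta,\sigma^2},\ \mathbb P_{\Theta,(1+\epsilon)\sigma^2}\big)\to1,
$$
*where $\Theta$ ranges over rank-one matrices with $\mu_0\le2$ and $s_1$ above any prescribed level.*

Thus, for fixed $\epsilon$, equivalence begins at the spectrum norm of the noise, up to a factor $\log^2d$. We do not determine the best logarithmic powers or the best power of $\epsilon$ in the signal condition. Gaussian errors of known variance are essential to our construction.

## 5 Proofs

We use Anderson's inequality [1]: if $\xi$ is centered Gaussian and $S$ is a symmetric convex set, then $P\{\xi+x\in S\}\le P\{\xi\in S\}$ for every $x$. Consequently, decreasing the covariance of $\xi$ can only increase $P\{\xi\in S\}$.

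### 5.1 Proof of Theorem 1

Put $\mathcal S=\mathcal S_b/(2\rho)$, so that $\|\mathcal S\|\le1/2$. Consider the ideal process
$$
\hat a=a+\eta g',\qquad p=\mathcal B(\hat a,b)+3\eta\rho\,g'',\qquad v_k=\mathcal Sv_{k-1}+g_k, \tag{7}
$$
where $g',g'',g_1,\dots,g_K$ are independent standard Gaussian vectors. Each step of the algorithm uses a new copy of $b$. Hence, whenever its padding is possible, that step has the same conditional law as in (7). The two processes can therefore be coupled to agree until the first impossible padding. We bound the probability of that event in the ideal process.

The product step is possible if $\|\mathcal B(\hat a,\cdot)\|\le2\rho$, since $2\sqrt2\le3$. We have
$$
\|\mathcal B(\hat a,\cdot)\|\le\rho+\eta\|\mathcal R_{(g',0)}\|,
$$
and $v\mapsto\|\mathcal R_v\|$ is a seminorm. By Anderson's inequality, the step fails with probability at most $\zeta$.

The $k$th autoregression step is possible if $\|\mathcal R_{v_{k-1}}\|\le\sqrt2\rho/(\eta\sqrt K)$. In (7), $v_{k-1}$ is centered Gaussian with covariance at most $(I-\mathcal S^2)^{-1}\preceq2I$. So this step also fails with probability at most $\zeta$. The total failure probability is at most $(K+1)\zeta$.

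It remains to compute the law of the ideal output. Expanding (7) gives
$$
v_K-2v_{K-2}+v_{K-4}=g_K+\mathcal Sg_{K-1}+(\mathcal S^2-2I)(g_{K-2}+\mathcal Sg_{K-3})+(I-\mathcal S^2)^2v_{K-4}.
$$
The operator $\mathcal S^2$ is block diagonal, with $\mathbb E_3$-block $\mathcal A=\mathcal B_b\mathcal B_b^*/(4\rho^2)\preceq I/4$. Since $\mathrm{Cov}(v_{K-4})=\sum_{j=0}^{K-5}\mathcal S^{2j}$,
$$
\begin{aligned}
\mathrm{Cov}(h)&=(I+\mathcal A)\{I+(2I-\mathcal A)^2\}+(I-\mathcal A)^3(I-\mathcal A^{K-4})\\
&=6I-2\mathcal A-(I-\mathcal A)^3\mathcal A^{K-4}.
\end{aligned}
$$
The vector $p=\mathcal B(a,b)+\eta\mathcal B_bg'+3\eta\rho g''$ is independent of $h$ and has covariance $\eta^2\rho^2(9I+4\mathcal A)$. The terms linear in the unknown $\mathcal A$ therefore cancel in the output. The output is Gaussian with mean $\mathcal B(a,b)$ and covariance
$$
\eta^2\rho^2\{25I-2(I-\mathcal A)^3\mathcal A^{K-4}\}.
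$$
For $0\preceq\Sigma\preceq I/2$, the Kullback–Leibler divergence of $N(0,I-\Sigma)$ from $N(0,I)$ is at most $\|\Sigma\|_{(F)}^2/2$. Pinsker's inequality now gives the second term of the bound. $\square$

### 5.2 Proof of Lemma 2

We use two inequalities from [24], for matrices of dimensions at most $d^2$. For independent matrices $X_i$, put
$$
v=\max\Big\{\Big\|\sum EX_iX_i^\top\Big\|_{(S)},\ \Big\|\sum EX_i^\top X_i\Big\|_{(S)}\Big\}.
$$
Each of the following holds with probability at least $1-d^{-14}$.

- If $\|X_i\|_{(S)}\le b$, then $\|\sum(X_i-EX_i)\|_{(S)}\le C(\sqrt{v\log d}+b\log d)$.
- If the $X_i$ are deterministic and the $z_i$ are iid $N(0,1)$, then $\|\sum z_iX_i\|_{(S)}\le C\sqrt{v\log d}$.

Normalize $|||\Delta|||=|F|_\alpha=1$, and first let $\mathcal X$ be a sampling design.

For (a), the summands $\Delta_{\omega_i}E_{\omega_i}/q'$ have $b,v\le\alpha/q'$. For row $j$ of $NF$, the summands $\Delta_{\omega_i}e_j^\top E_{\omega_i}F/q'$ have $b\le\alpha^{3/2}/q'$ and $v\le\alpha^2/q'$.

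For (b), since $q'd\ge\log d$, the first inequality shows that each row and column is sampled at most $Cq'd$ times. Given such a design, the second inequality applies with $v\le Cd$ for $N$, and with $v\le Cd\alpha$ for each row of $NF$.

For (c), write $A_j$ and $F_l$ for rows. Then
$$
\|\mathcal X(AF^\top)\|^2=\sum_jA_j\Sigma_jA_j^\top,
$$
where $\Sigma_j$ is the sum of $F_l^\top F_l/q'$ over the sampled positions $(j,l)$, counted with multiplicity. Here $E\Sigma_j=F^\top F\preceq I$ and $b,v\le\alpha/q'$. The first inequality gives $\|\Sigma_j\|_{(S)}\le 1+\gamma$. This proves (c) when $\gamma\le3$. We assert and use (c) only in that range.

For (d), the summands $(\mathcal P_{T'}E_{\omega_i})\otimes(\mathcal P_{T'}E_{\omega_i})/q'$ have $b,v\le8\alpha/q'$, because $\|\mathcal P_{T'}E_\omega\|_{(F)}^2\le8\alpha$.

A union bound over rows and columns completes the sampling case. For the identity design, (a), (c) and (d) are immediate, and (b) has the same variance bounds. $\square$

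### 5.3 The pilot estimator

Assume (5) until the end of Section 5.5. The constants $C$ below do not depend on $C_0$. Since $n\le d^2/4$, taking $C_0$ large forces $d$ to be large. From (3),
$$
q\asymp\frac{\epsilon\pi_0}{\log d},\qquad \alpha\asymp\frac{\epsilon^2\pi_0}{\log^2d},\qquad \rho\asymp\frac{\epsilon}{\sqrt{\log d}}.
$$
Hence, for $C_0$ large,
$$
|U|_\alpha=|V|_\alpha=1,\qquad \frac rd\le\alpha\le1,\qquad \frac{\delta}{s_r}\le\frac{C\epsilon}{C_0\log d}. \tag{8}
$$
In Lemma 2 we have $\gamma\le1/120$ for small batches, and $\gamma\le\epsilon/10$ for intensities $q_*$ and $\pi_0$. Write $|w|_\alpha=\max\{|A|_\alpha,|B|_\alpha\}$, and let $\hat s$ be the smallest diagonal entry of $\hat D$.

**Proposition 1.** *From $3K$ small batches one can compute $M_0$ such that, with probability at least $1-d^{-8}$,*
$$
\mathrm{rank}(M_0)=r,\qquad \hat s\ge s_r/2,\qquad |\hat U|_\alpha,|\hat V|_\alpha\le2,
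$$
*and $\Theta=\Phi(w^*)$ for some $w^*\in\mathbb W$ with $|w^*|_\alpha\le4\delta$.*

**Proof.** We apply Lemma 2 $O(K)$ times, always conditionally on earlier batches, and work on the event that all these bounds hold. When a convex program has several solutions, we take the one of least Frobenius norm.

*Step 1: a crude estimate.* This step combines the golfing scheme [14, 10] with the stability argument of [7]. Using the first $K$ batches, let
$$
M^{(0)}=\arg\min\{\|M\|_{(N)}:\ \|y_k-\mathcal X_kM\|\le d\sigma_0\text{ for }k\le K\}.
$$
Each noise vector has dimension at most $d^2/4$, so $\Theta$ is feasible except with probability $Ke^{-d^2/8}$. Then $H=M^{(0)}-\Theta$ satisfies $\|\mathcal X_kH\|\le2d\sigma_0$. Also $\|\mathcal X_k\|\le d$ always.

Define
$$
D_0=UV^\top,\qquad D_k=\mathcal P_T(I-\mathcal X_k^*\mathcal X_k)D_{k-1},\qquad \Lambda=\sum_{k\le K}\mathcal X_k^*\mathcal X_kD_{k-1}.
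$$
Since $\mathcal P_TN=U(N^\top U)^\top+(NV)V^\top-U(U^\top NV)V^\top$, Lemma 2(a) gives $|||D_k|||\le3\gamma|||D_{k-1}|||$. Thus $|||D_k|||\le2^{-k}$ and $\|D_k\|_{(F)}\le\sqrt d\,2^{-k}$. It follows that
$$
\mathcal P_T\Lambda=UV^\top-D_K,\qquad \|\mathcal P_T^\perp\Lambda\|_{(S)}\le2\gamma\le\tfrac12,\qquad |\langle\Lambda,H\rangle|\le4d^{5/2}\sigma_0 .
$$
Minimality and the subgradient inequality give $0\ge\langle UV^\top,H\rangle+\|\mathcal P_T^\perp H\|_{(N)}$. Therefore
$$
\tfrac12\|\mathcal P_T^\perp H\|_{(N)}\le4d^{5/2}\sigma_0+\sqrt d\,2^{-K}\|H\|_{(F)}.
$$
By Lemma 2(d), $\|\mathcal P_TH\|_{(F)}\le2\|\mathcal X_1\mathcal P_TH\|$. Hence
$$
\|H\|_{(F)}\le4d\sigma_0+3d\|\mathcal P_T^\perp H\|_{(N)}.
$$
The last two displays give $\|H\|_{(F)}\le60d^{7/2}\sigma_0$. So $|||H|||\le\|H\|_{(F)}/\alpha\le\delta_0:=d^6\sigma_0$.

*Step 2: halving the error.* As in other iterative completion methods, for example [15], each round uses new data. Suppose $|||M^{(k)}-\Theta|||\le\delta_k$, and put
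$$
t=\delta_k/36+C_1\sigma_0\sqrt{d\log d}.
$$
Evaluate $M^{(k)}+\mathcal X^*(y-\mathcal XM^{(k)})$ on two new batches, obtaining $W=\Theta+N$ and $W'=\Theta+N'$. By Lemma 2(a,b), $\|N\|_{(S)}\le t$. Likewise $|N'F|_\alpha\le t|F|_\alpha$ for each $F$ determined before the second batch, and the same holds for $N'^\top$.

Find $J=P_2P_1^\top$, with $P_i\in\mathbb R^{d_i\times d}$, such that
$$
|P_1|_\alpha,|P_2|_\alpha\le t^{-1/2},\qquad |JW|_\alpha,|J^\top W^\top|_\alpha\le2,\qquad \|WJW-W\|_{(S)}\le5t. \tag{9}
$$
This is a semidefinite feasibility problem in the Gram matrix of the rows of $P_1$ and $P_2$.

To see that it is feasible, let $U_tD_tV_t^\top$ be the part of the SVD of $\Theta$ with singular values at least $t$. Take $P_1=U_tD_t^{-1/2}$ and $P_2=V_tD_t^{-1/2}$, with zero columns appended. Then $JW=V_tV_t^\top+JN$ has $|\cdot|_\alpha$-norm at most 2, and similar reasoning applies to $J^\top W^\top$. Also
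$$
WJW-W=(\Theta J\Theta-\Theta)+NJ\Theta+\Theta JN+NJN-N
$$
is a sum of five terms of spectrum norm at most $t$.

Every solution of (9) satisfies $|J\Theta|_\alpha,|J^\top\Theta^\top|_\alpha\le3$. Substituting $\Theta=W-N$ also gives $\|\Theta J\Theta-\Theta\|_{(S)}\le11t$. Set $M^{(k+1)}=W'JW'$. Then
$$
M^{(k+1)}-\Theta=(\Theta J\Theta-\Theta)+(N'J\Theta V)V^\top+U(N'^\top J^\top\Theta^\top U)^\top+(N'P_2)(N'^\top P_1)^\top .
$$
The first term has the form $U(\cdot)V^\top$. So the four terms have $|||\cdot|||$-norms at most $11t$, $3t$, $3t$ and $t$. We may take
$$
\delta_{k+1}=18t=\delta_k/2+18C_1\sigma_0\sqrt{d\log d},
$$
which gives $\delta_K\le\delta$.

*Step 3: coordinates.* Let $M_0=\hat U\hat D\hat V^\top$ consist of the singular components of $M^{(K)}$ with singular values above $\delta$. Put $\Delta=\Theta-M^{(K)}$. By Weyl's inequality and (8), $M_0$ has rank $r$ and $\hat s\ge s_r-\delta\ge\max\{s_r/2,\,9\delta\}$.

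In the identity $\hat U=\Theta\hat V\hat D^{-1}-\Delta\hat V\hat D^{-1}$, the second term has $|\cdot|_\alpha$-norm at most $1/9$. The first term is therefore $U$ times a matrix of spectrum norm at most $10/9$. Hence $|\hat U|_\alpha\le2$, and likewise $|\hat V|_\alpha\le2$.

Let $R=\hat U^\top\Theta\hat V=\hat D(I+\hat D^{-1}\hat U^\top\Delta\hat V)$. This matrix is invertible, with $\|R^{-1}\hat D\|_{(S)}\le9/8$. Because $\Theta$ has rank $r$,
$$
\Theta=(\Theta\hat VR^{-1})(\hat U^\top\Theta).
$$
This equals $\Phi(A^*,B^*)$ for
$$
A^*=(I-\hat U\hat U^\top)\Delta\hat VR^{-1}\hat D,\qquad B^*=\Delta^\top\hat U .
$$
Since $|(I-\hat U\hat U^\top)F|_\alpha\le3|F|_\alpha$, we have $|w^*|_\alpha\le4\delta$. $\square$

### 5.4 Proof of Theorem 2

Condition on the pilot batches and assume the conclusion of Proposition 1. By (8), we may assume $\hat s\ge144\delta$.

*Step 1: the noiseless iteration.* Let $\mathcal X_1,\dots,\mathcal X_K$ now be the designs used in the iteration of Algorithm 2. Define
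$$
w_0=0,\qquad w_k=w_{k-1}+\mathcal L^*\mathcal X_k^*\mathcal X_k\{\Theta-\Phi(w_{k-1})\}. \tag{10}
$$
These vectors are not observable. Given the pilot, they depend only on $\Theta$ and the designs, and $w_{k-1}$ is independent of $\mathcal X_k$. We claim that, except with probability $CKd^{-10}$,
$$
|w^*-w_k|_\alpha\le2^{-k}\cdot4\delta,\qquad k=0,\dots,K. \tag{11}
$$

Assume (11) at $k-1$, so that $|w_{k-1}|_\alpha\le8\delta$. Put
$$
e=w^*-w_{k-1},\qquad R=Q(w^*)-Q(w_{k-1}),\qquad N=(\mathcal X_k^*\mathcal X_k-I)(\mathcal Le+R).
$$
Since $\mathcal L^*\mathcal L=I$, (10) gives $w^*-w_k=-\mathcal L^*R-\mathcal L^*N$. Bilinearity gives
$$
|||R|||\le(12\delta/\hat s)|e|_\alpha\le|e|_\alpha/12,\qquad |||\mathcal Le+R|||\le5|e|_\alpha .
$$
Now $\mathcal L^*M=((I-\hat U\hat U^\top)M\hat V,\ M^\top\hat U)$. Hence $|\mathcal L^*R|_\alpha\le3|||R|||\le|e|_\alpha/4$. Lemma 2(a), with $F=\hat V$ and in transposed form with $F=\hat U$, gives $|\mathcal L^*N|_\alpha\le30\gamma|e|_\alpha\le|e|_\alpha/4$. This proves (11).

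*Step 2: the hypotheses of Theorem 1.* There are $K+2$ calls to Prod. Associate the point $w_{k-1}$ with the $k$th call, and the point $w^*$ with the last two. In each case the point $w=(A,B)$ is independent of the design $\mathcal X$ of that call. On (11) it satisfies $|w|_\alpha\le8\delta$. By Lemma 2(c) and (8), except with probability $2d^{-10}$,
$$
\max\{\|\mathcal B(A,\cdot)\|,\ \|\mathcal B(\cdot,B)\|\}\le16\delta/\hat s\le\rho . \tag{12}
$$

A standard Gaussian element of $\mathbb E_1\oplus\mathbb E_3$ has the form $\xi=(G,z)$. Here $G=(I-\hat U\hat U^\top)G_0$, and $G_0$ is a standard Gaussian $d_1\times r$ matrix. For this $\xi$,
$$
\mathcal R_\xi B=\Big((I-\hat U\hat U^\top)(\mathcal X^*z)B\hat D^{-1},\ \mathcal X(G\hat D^{-1}B^\top)\Big).
$$
The Gaussian series inequality of Section 5.2, together with $r\le\alpha d$, gives $|G|_\alpha\le3|G_0|_\alpha\le C\sqrt{d\log d}$. Apply Lemma 2(b), and Lemma 2(c) conditionally on $G$. With probability at least $1-3d^{-10}$ over $(\mathcal X,\xi)$, we obtain $\|\mathcal R_\xi\|\le C\sqrt{d\log d}/\hat s$. For $C_0$ large, this implies
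$$
\eta\sqrt K\,\|\mathcal R_\xi\|\le C\sqrt{\log d}\ \frac{\delta}{s_r}\le\frac{C\epsilon}{C_0\sqrt{\log d}}\le\rho .
$$
Thus the quantity $\zeta$ in Theorem 1, regarded as a function of the design, satisfies
$$
E\zeta\le3d^{-10}. \tag{13}
$$

*Step 3: the law of the output.* Condition also on all remaining designs, including the one drawn for imputation. Assume (11), (12), and the bounds $\|\mathcal H-I\|\le\gamma$ from Lemma 2(d). These fail with total probability at most $CKd^{-10}$. All the $w_k$ are now fixed.

We successively replace intermediate variables by ideal ones. A randomized map cannot increase total variation, so the errors of these replacements add.

By construction, $\tilde w_0$ is a copy of $w_0$ at level $2\sigma_0$. Suppose $\tilde w_{k-1}$ is such a copy of $w_{k-1}$. By Theorem 1, we may replace $\mathrm{Prod}(\mathcal X_k,w'')$ by a copy of $\mathcal X_kQ(w_{k-1})$ at level $\theta$, independent of $w'$ and of the unused responses. The vector formed in the iteration is then Gaussian. Its mean is $w_k$, by (10), and its covariance is the one stated in Algorithm 2. Since $\theta\le\sigma_0$, this covariance is at most
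$$
\{8\gamma^2+2(1+\gamma)\}\sigma_0^2I\preceq4\sigma_0^2I .
$$
The padding is therefore possible, and $\tilde w_k$ is a copy of $w_k$ at level $2\sigma_0$.

By (11), $\|w_K-w^*\|/\sigma_0\le4\sqrt{2r}\,2^{-K}\delta/\sigma_0\le d^{-10}$. At a further cost of $d^{-10}$, we may replace $\tilde w_K$ by a copy of $w^*$. Theorem 1 then lets us replace the last two outputs of Prod by independent copies at level $\theta$ of $\mathcal XQ(w^*)$, each for its own design.

Write $\epsilon'=\epsilon/10$. In the estimation step, the expression in braces is now a copy of $\mathcal X\mathcal Lw^*$ with variance $\sigma^2/q_*+\theta^2$. The vector formed there has mean $w^*$ and covariance at most
$$
\frac{(1-\epsilon')^{-1}+\epsilon'}{1-\epsilon'}\,\tau^2I\preceq(1+4\epsilon')\tau^2I .
$$
After padding,
$$
\hat w\sim N(w^*,\tau_1^2I). \tag{14}
$$
In the imputation step, the vector formed is Gaussian with mean $\mathcal X\Phi(w^*)=\mathcal X\Theta$. Its covariance is the one stated in Algorithm 2, which is at most
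$$
\{(1+\epsilon')(1+4\epsilon')+\epsilon'\}\tau^2I\preceq(1+\epsilon)\tau^2I .
$$
After padding it has law $N(\mathcal X\Theta,(1+\epsilon)\tau^2I)$. This is the conditional law of the target experiment given its design, and the design was drawn with the correct law.

Finally, average over the conditioning and use (13). The total error is at most
$$
d^{-8}+CKd^{-10}+(K+2)\{3(K+1)d^{-10}+4^{4-K}d\}\le d^{-5}.
$$
The argument allowed either type of design for the input and for the output, so both assertions follow. $\square$

### 5.5 Proof of Theorem 3

The assumptions imply $d\to\infty$. By the preceding proof, we may condition on a pilot satisfying Proposition 1 and assume (14). Write $\hat w=w^*+\tau_1g$ with $g=(G_1,G_2)$. Since $\Phi$ is quadratic,
$$
\hat\Theta-\Theta=\tau_1\dot\Phi_{w^*}g+\tau_1^2G_1\hat D^{-1}G_2^\top . \tag{15}
$$
The factored form in (4) shows that $\dot\Phi_{w^*}$ maps $\mathbb W$ into $T$. Both spaces have dimension $r(d-r)$, and $\|\dot\Phi_{w^*}-\mathcal L\|\le8\delta/\hat s\to0$. Thus $\dot\Phi_{w^*}$ maps onto $T$, with all singular values equal to $1+o(1)$. In particular,
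$$
\|\dot\Phi_{w^*}^*\Gamma\|=(1+o(1))\|\mathcal P_T\Gamma\|_{(F)}.
$$

The first term of (15) has squared Frobenius norm $(1+o_P(1))\tau^2r(d-r)$. The second has expected squared norm at most $\tau_1^4d_1d_2r/\hat s^2=o(\tau^2rd)$. This proves the first assertion.

The inner product of $\Gamma$ with the first term is exactly $N(0,\tau_1^2\|\dot\Phi_{w^*}^*\Gamma\|^2)$. Its inner product with the second has second moment at most
$$
\tau_1^4r\|\Gamma\|_{(F)}^2/\hat s^2=o\big(\tau^2\|\mathcal P_T\Gamma\|_{(F)}^2\big).
$$
Finally,
$$
\dot\Phi_{\hat w}^*\Gamma-\dot\Phi_{w^*}^*\Gamma=\tau_1\big((I-\hat U\hat U^\top)\Gamma G_2\hat D^{-1},\ \Gamma^\top G_1\hat D^{-1}\big)
$$
has expected squared norm at most $2\tau_1^2r\|\Gamma\|_{(F)}^2/\hat s^2=o(\|\mathcal P_T\Gamma\|_{(F)}^2)$. Slutsky's theorem completes the proof. $\square$

### 5.6 Proof of Theorem 4

In each part we choose a prior and an event involving $\Theta$ and the output. The probability of the event tends to one under the target law and to zero under any simulation.

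*Part (i).* Rescale so that $\tau=1$. Let $\Theta=\beta m^{-1/2}uv^\top$, where $u,v$ are independent and uniform on $\{\pm1\}^m$ and $0<\beta\le1$. Under the target law, the event
$$
\mathcal E=\Big\{\|Y\|_{(S)}\le4\sqrt m,\quad \sum_\omega Y_\omega^4\le16m^2,\quad u^\top Yv\ge\beta m^{3/2}/2\Big\}
$$
has probability tending to one.

The likelihood ratio of (1) with respect to $\Theta=0$ is $\exp(u^\top Jv-\beta^2m/2)$, where
$$
J=\frac{\beta}{\pi_0\sqrt m}\sum_iy_iE_{\omega_i}.
$$
We first show that
$$
\mathcal F=\{\|J\|_{(S)}\le C\beta,\ \ \|J\|_{(F)}^2\le(1+\beta^2)\beta^2m\}
$$
has probability tending to one. Let $N_\omega$ be the multiplicity of position $\omega$. With probability tending to one, all row and column counts are at most $2m\pi_0$, and $\max_\omega N_\omega\le\log m$. Also $E\sum_\omega N_\omega^2\le2n$.

The signal part of $J$ then has spectrum norm at most $2\beta^2$, and squared Frobenius norm $O_P(1/\pi_0)=o_P(m)$. By Chebyshev's inequality, the noise part has squared Frobenius norm $(1+o_P(1))\beta^2m$.

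For the spectrum norm of the noise part we use [2]. An $m\times m$ matrix with independent centered Gaussian entries has expected spectrum norm at most $C(v_*+b_*\sqrt{\log m})$, where $v_*^2$ is the largest row or column sum of the variances and $b_*^2$ is the largest variance. Given the design, $v_*^2\le2\beta^2$ and $b_*^2\le\beta^2/\log m$. Gaussian concentration now gives $P(\mathcal F)\to1$.

Let $Y$ be the output of any simulation, and put $t=\beta/(64\sqrt m)$. Suppose $\mathcal F$ and the first two inequalities in $\mathcal E$ hold. Since $J$ has at most $n$ nonzero entries,
$$
|\langle J,tY\rangle|\le t\|J\|_{(F)}(16nm^2)^{1/4}=o(m).
$$
Also $\|tY\|_{(F)}^2\le\beta^2m/256$ and $\|J+tY\|_{(S)}\le C\beta$.

For a fixed matrix $A$ with $\|A\|_{(S)}^2\le1/2$ and a standard Gaussian $g$, two applications of $\cosh x\le e^{x^2/2}$ give
$$
Ee^{u^\top Av}\le Ee^{g^\top Av}\le\det(I-AA^\top)^{-1/2}\le\exp\big\{\tfrac12(1+\|A\|_{(S)}^2)\|A\|_{(F)}^2\big\}.
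$$
Change measure to $\Theta=0$, under which $(u,v)$ is independent of $(J,Y)$. Bound the indicator of the third inequality in $\mathcal E$ by $\exp(tu^\top Yv-\beta^2m/128)$. Then integrate over $(u,v)$, using the last display with $A=J+tY$. This gives
$$
P(\mathcal E\cap\mathcal F)\le\exp\Big\{\beta^2m\Big(C\beta^2+\frac1{512}-\frac1{128}+o(1)\Big)\Big\},
$$
which tends to zero for a small numerical $\beta$.

*Part (ii).* Let $\Theta=a\mathbf 1^\top$, where the $a_j$ are iid $N(a_0,\sigma^2)$. Choose $a_0$ so large that $\Theta$ lies in the stated class with probability tending to one. Put $\nu=n/m$. Given the data (2), the posterior of $a$ is Gaussian with covariance $\kappa I$, where $\kappa=\sigma^2/(\nu+1)$.

For an output of the form (1), let $N_j$ and $\bar y_j$ be the count and sample mean in row $j$. Put $S=\{j:N_j\ge\nu+\sqrt\nu\}$, and consider
$$
\mathcal E=\Big\{|S|\ge m/10,\quad \sum_{j\in S}(\bar y_j-a_j)^2\le\kappa|S|\Big(1-\frac1{6\sqrt\nu}\Big)\Big\}.
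$$

Under the target law, $P\{j\in S\}\to P\{N(0,1)\ge1\}>0.15$. These events are pairwise negatively correlated, so $|S|\ge m/10$ with probability tending to one. Given the design, the errors $\bar y_j-a_j$ for $j\in S$ are independent centered Gaussians. For large $m$, their variances are at most
$$
\frac{(1+\epsilon)\sigma^2}{\nu+\sqrt\nu}\le\kappa\Big(1-\frac1{3\sqrt\nu}\Big).
$$
Since $m/\nu=1/\pi_0\to\infty$, Chebyshev's inequality gives $P(\mathcal E)\to1$.

Under any simulation, the output is conditionally independent of $a$ given (2). Condition on both (2) and the output. By Anderson's inequality, the sum in $\mathcal E$ is stochastically at least $\kappa\chi^2_{|S|}$. Chebyshev's inequality now gives $P(\mathcal E)\le C\nu/m\to0$. $\square$

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

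[2] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44, 2016.

[3] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[4] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[5] L. D. Brown, T. T. Cai, M. G. Low and C.-H. Zhang. Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.*, 30, 2002.

[6] L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 24, 1996.

[7] E. J. Candès and Y. Plan. Matrix completion with noise. *Proc. IEEE*, 98, 2010.

[8] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 9, 2009.

[9] E. J. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory*, 56, 2010.

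[10] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory*, 61, 2015.

[11] Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 30, 2020.

[12] Y. Chen, J. Fan, C. Ma and Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *Proc. Natl. Acad. Sci.*, 116, 2019.

[13] D. L. Donoho, M. Gavish and A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *Proc. Natl. Acad. Sci.*, 110, 2013.

[14] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57, 2011.

[15] M. Hardt and M. Wootters. Fast matrix completion without the condition number. *COLT*, 2014.

[16] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

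[17] R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. *J. Mach. Learn. Res.*, 11, 2010.

[18] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39, 2011.

[19] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[20] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[21] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *J. Mach. Learn. Res.*, 13, 2012.

[22] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24, 1996.

[23] T. Sun and C.-H. Zhang. Calibrated elastic regularization in matrix completion. *NIPS*, 2012. arXiv:1211.2264.

[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

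[25] Y. Wang. Asymptotic equivalence of quantum state tomography and noisy matrix completion. *Ann. Statist.*, 41, 2013.

[26] D. Xia and M. Yuan. Statistical inferences of linear forms for noisy matrix completion. *J. Roy. Statist. Soc. B*, 83, 2021.

[27] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
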